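# Interpolation and Agreement: A Short Proof of the Robust Separation Between xLSTM and Linear Recurrences

Claude

*Autonomous unpublished manuscript*

## Abstract

The central expressivity result of Metric Automata Theory [Dankowiakowski and Ronca, 2025] separates two kinds of recurrence. Cascades of xLSTM cells robustly recognise every star-free language, whereas cascades of robust linear recurrences cannot implement even FLIP-FLOP. We give short, self-contained proofs of both halves. For linear recurrences, we interpolate between two runs. This needs no contraction estimate, compactness or limit, and it bounds explicitly how long a cascade can remember. For xLSTM, we work directly on star-free expressions. Concatenation is handled by sorting states according to whether their first bit agrees with a reference bit, and one cell serves as both flip-flop and delay. Neither the Krohn–Rhodes theorem nor Schützenberger's theorem is used.

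## 1 Introduction

Recurrent Neural Networks (RNNs) read a sequence while updating a state. In State Space Models the update is affine in the state. In the sLSTM cell of xLSTM [Beck et al., 2024] it is not. The difference matters when every update may suffer a small error.

Dankowiakowski and Ronca [2025], henceforth DR, make this precise through a notion of *robustness*. Their main separation consists of two statements. No cascade of $\eta$-finite robust linear recurrences implements FLIP-FLOP (DR Theorem 4). Every star-free language is recognised by a strongly robust xLSTM cascade, also in floating-point arithmetic (DR Theorem 5).

Their proof of the first statement shows that sets of state differences shrink, and then uses a positive gap between the components of the state space. Their proof of the second rests on the theorems of Schützenberger [1965] and Krohn and Rhodes [1965], transferred to continuous systems by a theory of realisations.

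We prove both statements from the definitions, using three ideas. First, a run of a linear recurrence can be steered into any other run by small perturbations, which a robust system cannot notice (Lemma 3). Second, a flip-flop cascade can track a *set* of states of another flip-flop cascade, which gives closure under concatenation (Lemma 4). Third, one sLSTM output can hold a bit in its sign and the previous value of that bit in its magnitude (Lemma 6).

## 2 Preliminaries

We work in the setting of DR.

**Path-connectedness.** For points of a metric space, $x\sim y$ means that a path in the space joins them. The classes of $\sim$ are the *components*. Finite alphabets carry the discrete metric, so on them $\sim$ is equality.

**Dynamical systems.** *Dynamics* $\langle X,U,f\rangle$ consist of metric spaces $X$ and $U$ and a continuous map $f:X\times U\to X$. The *run* from $x_0$ on inputs $u_1,u_2,\dots$ is given by $x_t=f(x_{t-1},u_t)$. A *system* also has an initial state and a continuous output function $\theta$ on $X\times U$.

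**Cascades.** A *cascade* with input space $U$ has layers $\langle X_i,U_i,f_i\rangle$ for $1\le i\le m$, and continuous *connections* $g_i:U\times X_1\times\dots\times X_{i-1}\to U_i$. Each layer sees the updated states of the earlier ones:
$$x^i_t=f_i\big(x^i_{t-1},\,g_i(u_t,x^1_t,\dots,x^{i-1}_t)\big).$$

**Languages and flip-flops.** The *star-free languages* over $\Sigma$ are generated from $\emptyset$, $\{\lambda\}$ and the sets $\{a\}$, $a\in\Sigma$, by union, complement and concatenation. Here $\lambda$ is the empty word. A *flip-flop* is a bit with three commands: `set` makes it 1, `reset` makes it 0, and `id` leaves it alone. The function FLIP-FLOP maps a word of commands to the final bit, starting from a fixed initial bit.

**Architectures.** *Linear Recurrent Dynamics* (LRDs) have $X\subseteq\mathbb R^d$ or $X\subseteq\mathbb C^d$, and $f(x,u)=A(u)x+B(u)$. An *sLSTM cell* maps a state $(c,n,h)\in\mathbb R^3$ to
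$$c'=\psi(l_f)\,c+e^{l_i}\tanh(l_z),\qquad n'=\psi(l_f)\,n+e^{l_i},\qquad h'=\sigma(l_o)\,\frac{c'}{n'}.$$
Here $l_f,l_i,l_z,l_o$ are affine functions of $h$ and the input $u$, $\sigma$ is the logistic function, and $\psi$ is $\sigma$ or $\exp$.

## 3 Robust Systems

The following notions are due to DR.

**Definition 1.** A system *implements* $F:\Sigma^+\to\Gamma$ if there are continuous maps $\mathrm{enc}:\Sigma\to U$ and $\mathrm{dec}:\operatorname{Im}\theta\to\Gamma$ such that its run on the inputs $u_t=\mathrm{enc}(a_t)$ always satisfies $F(a_1\cdots a_t)=\mathrm{dec}(\theta(x_t,u_t))$. It *recognises* a language if it implements the indicator function of that language.

**Definition 2.** A subset of a Euclidean space is *$\eta$-finite* if it is the union of finitely many compact path-connected sets. Dynamics are $\eta$-finite if $X$ and $U$ are.

**Definition 3.** Let $\epsilon>0$. Dynamics are *$\epsilon$-robust* if $X$ contains the closed ball of radius $\epsilon$ around $f(x,u)$ for all $x\in X$ and $u\in U$. They are *strongly $\epsilon$-robust* if, in addition, every component of $X$ and of $U$ contains a ball of radius $\epsilon$. Balls are taken in the ambient Euclidean spaces.

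We use two immediate facts.

**Fact 1.** If $\varphi$ is continuous on a product and $x_j\sim y_j$ in every factor, then $\varphi(x_1,\dots,x_k)\sim\varphi(y_1,\dots,y_k)$. To see this, traverse the paths simultaneously and apply $\varphi$.

**Fact 2.** In $\epsilon$-robust dynamics, $\|z-f(x,u)\|\le\epsilon$ implies $z\in X$ and $z\sim f(x,u)$. The segment between the two points lies in the ball.

**Canonical automata.** We will not need DR Theorem 1, but their argument for it is quickly stated. By Fact 1, an $\eta$-finite system induces a finite automaton on the components of $X$, $U$ and $\operatorname{Im}\theta$. Encoders descend to components, and they lift by choosing representatives. The components of $\operatorname{Im}\theta$ are finitely many and closed, so the continuous decoders are exactly the maps constant on components. Hence the system and the automaton implement the same functions.

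## 4 Expressivity Results for Linear Recurrences and xLSTM

We state the results here and prove them in full in the appendices.

### 4.1 Robust Linear Recurrences Forget

**Theorem 1** (Bounded memory of robust LRDs). *Consider a cascade of $m$ $\epsilon$-robust LRDs whose state spaces have diameter at most $N\epsilon$, for a positive integer $N$. Every function $F$ implemented by a system with these dynamics satisfies*
$$F(vw)=F(v'w)\qquad\text{for all words } v,v',w \text{ with } |w|=mN.$$
*In particular, no cascade of $\eta$-finite $\epsilon$-robust LRDs implements FLIP-FLOP.*

The last sentence is DR Theorem 4. The proof takes two runs $(x_k)$ and $(y_k)$ of one layer on the same input, and considers
$$z_k=x_k+\tfrac kN\,(y_k-x_k).$$
This sequence starts on the first run and ends on the second. It obeys the recurrence up to an error of $\epsilon$ per step, so robustness puts the two endpoints $x_N$ and $y_N$ in the same component. See Appendix A.

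### 4.2 xLSTM Recognises the Star-Free Languages

**Theorem 2** (Robust star-free recognition). *Every star-free language is recognised by an $\eta$-finite, strongly $\frac1{100}$-robust cascade of identical sLSTM cells. It is also recognised by a floating-point implementation of this cascade, given sufficient precision. The precision depends on neither the language nor the input length.*

This contains DR Theorem 5. The main difficulty is concatenation, for which we must track many copies of a flip-flop cascade, started at different times. We keep one reference copy of the first bit. A copy that agrees with the reference continues to agree forever. So we can track the disagreeing copies first and the agreeing copies second, with no feedback. Within each group the first bit is known, and we recurse on the remaining bits. See Appendices B and C.

### 4.3 Comparison with the Original Proofs

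| Step | DR | This paper |
|---|---|---|
| One linear layer forgets | Shrinking difference sets (Lemma 45) and a gap between components (Lemma 20) | One interpolation (Lemma 3) |
| Star-free languages to flip-flops | Schützenberger and Krohn–Rhodes, both cited | Two direct inductions (Lemmas 4 and 5) |
| Flip-flops to sLSTM cells | Two constructions, each extended by perturbation arguments (Appendix G.3) | One cell (Lemma 6) |
| Assembly and rounding | Realisations, delay layers and simulation (Appendices B.4, B.5, C.1, G.2) | One invariant |

## 5 Limitations

**Scope.** We reprove the robust separation, and obtain DR Theorem 3 along the way. We do not treat their results on eigenvalues, the Mamba parametrisation or geometrically-constrained systems.

**Size.** Each concatenation may increase the number of cells exponentially. As in DR, we place no bound on the size of the connections.

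**Error model.** Theorem 1 concerns tolerance of all small perturbations. A particular arithmetic can itself make a recurrence non-linear [Nowak et al., 2026], and the theorem does not address systems that exploit this.

## 6 Related Work

The framework and the separation are due to DR. So are the use of Fact 1, the layer-by-layer propagation of forgetting, and the plan of simulating flip-flops and delays by sLSTM cells. Their delay cell already encodes two bits by four intervals. Storing a bit in the sign of a tanh neuron appears in [Knorozova and Ronca, 2024], and analysing saturated gates is standard, cf. [Merrill et al., 2020].

Steering a linear system by small, gradual perturbations is a familiar idea in the study of chain recurrence, cf. [Antunes et al., 2021, Colonius et al., 2024]. Lemma 3 applies it to input-dependent maps and to path components. Bounded-memory conclusions under stochastic noise go back to Rabin [1963] and Maass and Sontag [1999]. Chung et al. [2026] show that an affine map preserving the representations of symbolic states cannot correct errors in the directions separating them. Their statement concerns an affine return map, whereas the joint update of a cascade need not be affine.

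The statement of Lemma 5 is classical [Schützenberger, 1965, Krohn and Rhodes, 1965, Meyer, 1969]. Recent constructions for recurrent models invoke the Krohn–Rhodes theorem at this step [Sarrof et al., 2024, Petty et al., 2026]. The short proofs of the related temporal-logic characterisation first pass to aperiodicity, and then use induction on an alphabet together with an automaton or monoid [Wilke, 1999, Diekert and Kufleitner, 2014]. Borelli et al. [2025] study the expressiveness and closure properties of reset cascades. Our route uses the subset construction of Rabin and Scott [1959]. What we add is the agreement argument that keeps this construction within flip-flop cascades, which we have not seen elsewhere.

## 7 Conclusions

Both halves of the separation have elementary explanations. An affine update commutes with interpolation, so small errors can carry one run into another. A saturating update can protect a bit, and protected bits arranged in a cascade suffice for union, complement and concatenation.

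## References

- M. B. Antunes, G. E. Mantovani, R. Varão. Chain recurrence and positive shadowing in linear dynamics. arXiv:2103.12904, 2021.
- M. Beck et al. xLSTM: Extended long short-term memory. *NeurIPS*, 2024.
- R. Borelli, L. Geatti, M. Montali, A. Montanari. On cascades of reset automata. *STACS*, 2025.
- J. Chung, H. Choi, S. J. Kim. Rethinking state tracking in recurrent models through error control dynamics. arXiv:2605.07755, 2026.
- F. Colonius, A. J. Santana, E. C. Viscovini. Chain controllability of linear control systems. *SIAM J. Control Optim.* 62(4), 2024.
- A. Dankowiakowski, A. Ronca. Metric Automata Theory: A unifying theory of RNNs. 2025.
- V. Diekert, M. Kufleitner. A survey on the local divisor technique. arXiv:1410.6026, 2014.
- K. Hornik, M. Stinchcombe, H. White. Multilayer feedforward networks are universal approximators. *Neural Networks* 2(5), 1989.
- N. A. Knorozova, A. Ronca. On the expressivity of recurrent neural cascades. *AAAI*, 2024.
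- K. Krohn, J. Rhodes. Algebraic theory of machines I. *Trans. Amer. Math. Soc.* 116, 1965.
- W. Maass, E. D. Sontag. Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages. *Neural Computation* 11, 1999.
- W. Merrill et al. A formal hierarchy of RNN architectures. *ACL*, 2020.
- A. R. Meyer. A note on star-free events. *J. ACM* 16(2), 1969.
- F. Nowak, R. Cotterell, R. Boumasmoud. An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765, 2026.
- J. Petty, W. Merrill, A. Sabharwal. A fine-grained hierarchy and benchmark for state tracking in language models. arXiv:2611.03094, 2026.
- M. O. Rabin. Probabilistic automata. *Information and Control* 6, 1963.
- M. O. Rabin, D. Scott. Finite automata and their decision problems. *IBM J. Res. Dev.* 3, 1959.
- Y. Sarrof, Y. Veitsman, M. Hahn. The expressive capacity of state space models: A formal language perspective. *NeurIPS*, 2024.
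- M. P. Schützenberger. On finite monoids having only trivial subgroups. *Information and Control* 8, 1965.
- T. Wilke. Classifying discrete temporal properties. *STACS*, 1999.

# Appendices

**Appendix A** proves Theorem 1. **Appendix B** builds a flip-flop cascade for each star-free language. **Appendix C** simulates it by sLSTM cells and proves Theorem 2.

## A Interpolated Runs and Proof of Theorem 1

**Lemma 3** (Interpolation). *Let $\langle X,U,f\rangle$ be an $\epsilon$-robust LRD with $\operatorname{diam}X\le N\epsilon$. Let $(x_k)$ and $(y_k)$ be runs from arbitrary states on inputs $(u_k)$ and $(v_k)$, where $u_k\sim v_k$ for $1\le k\le N$. Then $x_N\sim y_N$.*

*Proof.* By Fact 1, replacing every $v_k$ by $u_k$ does not change the component of $y_N$. So assume $v_k=u_k$, and put $z_k=x_k+\frac kN(y_k-x_k)$.

We show by induction that $z_k\in X$ and $z_k\sim x_k$. This holds for $z_0=x_0$. If it holds for $k-1$, then $p=f(z_{k-1},u_k)$ satisfies $p\sim x_k$ by Fact 1. Since $f(\cdot,u_k)$ is affine,
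$$p=x_k+\tfrac{k-1}{N}(y_k-x_k),\qquad\text{so}\qquad \|z_k-p\|=\tfrac1N\|y_k-x_k\|\le\epsilon .$$
Fact 2 gives $z_k\in X$ and $z_k\sim p\sim x_k$. Finally, $z_N=y_N$. $\square$

In particular, if some input maps every component into itself, iterating it gives $x_0\sim x_N\sim y_N\sim y_0$ for all $x_0,y_0$. Then $X$ has only one component, which is DR Theorem 3.

*Proof of Theorem 1.* Compare the two runs on $w$ that start from the states reached after $v$ and after $v'$. We claim that their states in layer $i$ are equivalent under $\sim$ at every time $t$ with $iN\le t\le mN$.

Assume this for the layers before $i$. Then Fact 1, applied to $g_i$, shows that layer $i$ receives equivalent inputs in the two runs at times $t-N+1,\dots,t$. Lemma 3 gives the claim for layer $i$.

At time $mN$ all layers are therefore equivalent, and the decoded outputs are equal by Fact 1.

An $\eta$-finite space is bounded, so a suitable $N$ exists for every cascade of $\eta$-finite LRDs. But FLIP-FLOP distinguishes $\mathtt{set}\,\mathtt{id}^{mN}$ from $\mathtt{reset}\,\mathtt{id}^{mN}$. $\square$

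## B Flip-Flop Cascades for Star-Free Languages

**Definition 4.** A *flip-flop cascade* with $m\ge0$ bits over $\Sigma$ is a transition function $\delta:\{0,1\}^m\times\Sigma\to\{0,1\}^m$ of the following form. For each $i$, the letter and the values of bits $1,\dots,i-1$ *before* the step determine a command, which is applied to bit $i$.

Given an initial state, the cascade *computes* an input-dependent sequence $(s_t)_{t\ge0}$ if $s_t$ is a fixed function of its state after reading $a_1\cdots a_t$.

**Appending.** Suppose $C$ computes $(s_t)$, and a second flip-flop cascade $C'$ receives at time $t$ a letter determined by $(a_t,s_{t-1},s_t)$. Then the bits of $C$ followed by those of $C'$ form a flip-flop cascade over $\Sigma$. This is because $s_{t-1}$ and $s_t$ are both determined by $a_t$ and the state of $C$ before the step.

For a set $S$ of states, write $\delta(S,a)=\{\delta(q,a):q\in S\}$. We add an erasing letter $\bot$, with $\delta(S,\bot)=\emptyset$.

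**Lemma 4** (Tracking sets). *Let $\delta$ be a flip-flop cascade on $Q=\{0,1\}^m$, and fix $S_0\subseteq Q$. There is a flip-flop cascade with $2^{m+1}-1$ bits that reads pairs $(a_t,I_t)$, with $a_t\in\Sigma\cup\{\bot\}$ and $I_t\subseteq Q$, and computes*
$$S_t=\delta(S_{t-1},a_t)\cup I_t. \tag{1}$$

*Proof.* We use induction on $m$, for all alphabets at once. If $m=0$, then $Q$ is a singleton and $S_t$ is one bit. It is set if $I_t\ne\emptyset$, reset if $I_t=\emptyset$ and $a_t=\bot$, and kept otherwise.

Let $m\ge1$, and write states as $(b,r)$, where $b$ is the first bit. The remaining bits form a flip-flop cascade $\delta'$ with letters $(a,b)\in\Sigma\times\{0,1\}$. We read $(\bot,b)$ as its erasing letter. Call $a\in\Sigma$ *idle* if its command for the first bit is `id`. The letter $\bot$ is not idle.

Let $b_t$ be a reference flip-flop, with $b_0=0$, that obeys the commands for the first bit and is reset by $\bot$. Write $S[b]=\{r:(b,r)\in S\}$, and split $S_t$ by disagreement or agreement with the reference:
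$$P_t=S_t[1-b_t],\qquad R_t=S_t[b_t].$$
Denote the images of the two parts under one step by
$$P'_t=\delta'\big(P_{t-1},(a_t,1-b_{t-1})\big),\qquad R'_t=\delta'\big(R_{t-1},(a_t,b_{t-1})\big).$$
An idle letter preserves both agreement and disagreement. After any other letter, every state in $\delta(S_{t-1},a_t)$ agrees with the reference. Hence
$$
\begin{array}{lll}
P_t=P'_t\cup I_t[1-b_t], & R_t=R'_t\cup I_t[b_t] & \text{if } a_t \text{ is idle},\\[3pt]
P_t=I_t[1-b_t], & R_t=R'_t\cup I_t[b_t]\cup P'_t\quad & \text{otherwise}.
\end{array}
$$

Thus $P_t$ obeys (1) for $\delta'$, with the erasing letter in the second case. Its letter and inserted set are determined by $a_t$, $I_t$, $b_{t-1}$ and $b_t$. Likewise $R_t$ obeys (1) for $\delta'$, with letter and inserted set determined by the same data together with $P_{t-1}$.

Start with the reference flip-flop. By the induction hypothesis, we can append a cascade computing $P_t$, and then one computing $R_t$. The triple $(b_t,P_t,R_t)$ determines $S_t$, and we have used $1+2(2^m-1)$ bits. $\square$

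**Lemma 5.** *For every star-free language $L$, some flip-flop cascade computes the truth value of $a_1\cdots a_t\in L$ for all $t\ge0$.*

*Proof.* We use induction on a star-free expression. The case of $\emptyset$ is trivial.

For $\{\lambda\}$ and $\{a\}$, start two bits at $(0,0)$. Every letter sets the first bit. The second bit is set if the letter differs from $a$ or the first bit was already 1, and is kept otherwise. The state is $(0,0)$ exactly on $\lambda$, and $(1,0)$ exactly on $a$.

For a complement, negate the output. For a union, append one cascade to the other and take the disjunction of the outputs.

For a concatenation $L_1L_2$, let $\delta$ be the cascade for $L_2$, with initial state $q_0$. Put $I_t=\{q_0\}$ if $a_1\cdots a_t\in L_1$, and $I_t=\emptyset$ otherwise. The cascade for $L_1$ computes $I_t$. Append to it the cascade of Lemma 4, with $S_0=I_0$. The result computes
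$$S_t=\{\delta(q_0,a_{j+1}\cdots a_t)\;:\;0\le j\le t,\ a_1\cdots a_j\in L_1\},$$
where $\delta$ is extended to words. This set contains an accepting state of $\delta$ exactly when $a_1\cdots a_t\in L_1L_2$. $\square$

## C A Two-Bit sLSTM Cell and Proof of Theorem 2

Throughout this appendix, $\epsilon=0.01$.

**Construction 1.** For a constant $\kappa>0$, take the sLSTM cell with
$$l_f=-\kappa,\qquad l_i=0,\qquad l_z=\kappa(h+u),\qquad l_o=h,$$
on the $\eta$-finite spaces
$$X=[-2,2]\times[\tfrac12,2]\times\big\{h:|h|\in[0.2,0.48]\cup[0.52,1]\big\},\qquad U=\{-2,0,2\}+[-0.1,0.1].$$
Inputs near $-2$, $0$ and $2$ stand for `reset`, `id` and `set`, respectively. For $x=(c,n,h)$, let $\mathrm{new}(x)$ be the truth value of $h>0$, and let $\mathrm{old}(x)$ be the truth value of $|h|>\frac12$. These two bits label the four components of $X$.

**Lemma 6.** *For sufficiently large $\kappa$, Construction 1 gives strongly $\epsilon$-robust dynamics $\langle X,U,f\rangle$. Moreover, if $x\in X$, $u\in U$ and $\|x'-f(x,u)\|\le\epsilon$, then $\mathrm{old}(x')=\mathrm{new}(x)$, and $\mathrm{new}(x')$ is the result of applying the command $u$ to $\mathrm{new}(x)$.*

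*Proof.* On $X\times U$ we have $|h+u|\ge0.1$. The sign $s$ of $h+u$ is $+1$ for `set`, $-1$ for `reset`, and the sign of $h$ for `id`. As $\kappa\to\infty$ we have $\psi(-\kappa)\to0$ and $\tanh(\kappa(h+u))\to s$, so
$$f(x,u)\longrightarrow p:=\big(s,\,1,\,s\,\sigma(h)\big)\qquad\text{uniformly on } X\times U.$$
Fix an integer $\kappa$ for which $\|f(x,u)-p\|\le\epsilon$ everywhere.

Since $\sigma(0.2)>0.54$, $\sigma(1)<0.74$ and $\sigma(-h)=1-\sigma(h)$, we have
$$\sigma(h)\in[0.54,0.74]\ \text{ if } h>0,\qquad \sigma(h)\in[0.26,0.46]\ \text{ if } h<0 .$$
So the closed ball of radius $2\epsilon$ around $p$ lies in $X$, and all its points have the two bits claimed for $x'$. This ball contains every $x'$ within $\epsilon$ of $f(x,u)$. Finally, the components of $X$ and $U$ are boxes whose sides have length at least $0.2$, so each contains a ball of radius $\epsilon$. $\square$

*Proof of Theorem 2.* Take a flip-flop cascade for the language from Lemma 5, and let $q^i_t$ be its $i$-th bit at time $t$. Encode the letters as unit vectors, and let the input space be the union of the closed balls of radius $0.1$ around them.

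Use one cell from Lemma 6 for each bit. Start cell $i$ at $(0,1,\pm1)$, with the sign chosen so that $\mathrm{new}(x^i_0)=q^i_0$. The connection $g_i$ reads the letter and the bits $\mathrm{old}(x^1_t),\dots,\mathrm{old}(x^{i-1}_t)$. It returns $-2$, $0$ or $2$, according to the command that these data determine for bit $i$. The output function applies the acceptance condition to the bits $\mathrm{new}(x^i_t)$. All these maps are locally constant, hence continuous.

By induction on $t\ge1$, and on $i$ within each step, cell $i$ receives the same command as bit $i$, and Lemma 6 gives
$$\mathrm{old}(x^i_t)=q^i_{t-1},\qquad \mathrm{new}(x^i_t)=q^i_t. \tag{2}$$
So the cascade recognises the language.

Its state space is a finite union of compact boxes, each containing a ball of radius $\epsilon$. A ball in a product lies in the product of the balls of the same radius. Hence the cascade is $\eta$-finite and strongly $\epsilon$-robust.

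Lemma 6 allows an error of $\epsilon$ in every cell update. Therefore the states remain in $X$, and (2) still holds, in any implementation with that accuracy. In floating-point arithmetic, the encoded letters, initial states and commands are exact. So are the connections and the output, which only compare numbers with $0$ and $\pm\frac12$ and consult finite tables. The cell update is a fixed finite composition of continuous operations on the compact set $X\times U$, with denominator $n'\ge1$. Its rounding error therefore tends to zero uniformly as the precision grows, and is eventually at most $\epsilon$. This condition involves only the one fixed cell, so the precision depends on neither the language nor the input length. $\square$

**Remark.** The connections read only the letter and the cell outputs $h$. As DR observe for their construction, they can also be taken to be two-layer perceptrons. Sigmoid networks with one hidden layer uniformly approximate every continuous function on a compact subset of a Euclidean space [Hornik et al., 1989]. An approximation of $g_i$ within $0.05$, evaluated with error at most $0.05$, issues the same commands.
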